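\documentclass{article}
\usepackage[letterpaper,textwidth=5.5in,textheight=9in,centering]{geometry}
\usepackage{times}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cliprelu}{\operatorname{ClipReLU}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}

\title{Optimal State, Spike, and Window Complexity\\ of Finite-State Markov Neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jia and Xiao showed that a continuous-time Markov chain (CTMC) neuron with affine input-dependent rates can approximate any continuous, nonnegative, monotone activation, with error $O(n^{-1/2})$ for $n$ states and a Lipschitz target. They left the tight state, spike, and finite-time complexity open. We determine all three. For monotone activations of H\"older smoothness $s\ge1$, the optimal error of the stationary spike flux is of order $(n\log n)^{-s/2}$, and the lower bound covers every transition graph. When the activation is decoded from the spike count in a window of length $T$, root-mean-square error $\eps$ requires a window and a spike count of order at least $1/\eps$. Once $T$ exceeds a constant multiple of $1/\eps$, the optimal number of states is of order $\eps^{-2/s}/\log(1/\eps)+1/(T\eps^2)$. We also show that the logarithmic gain for Lipschitz targets disappears without monotonicity, and we find the order of the optimal state count for ReLU, clipped ReLU, softplus, and sigmoid.
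\end{abstract}

\section{Introduction}
In rate-coded ANN-to-SNN conversion, a spiking neuron replaces an artificial unit by reproducing its activation as a firing rate. \citet{jia2026} proposed to do this with finite-state CTMCs whose transition rates are affine in the input. Their main theorem says that such neurons approximate every continuous, nonnegative, nondecreasing activation on a compact interval. The proof realizes a Bernstein polynomial, and for Lipschitz targets it reaches error $\eps$ with $O(\eps^{-2})$ states. Their Remark~1 leaves open the question that we study here: how many states, how many spikes, and how much time does a given accuracy require?

The stationary flux of a Markov neuron is a ratio of polynomials with nonnegative coefficients. This positivity limits how often the flux can oscillate, which gives a lower bound for all transition graphs at once. To match it, we approximate the mean interspike interval. We split the interval into nonnegative pieces of increasing resolution and let the neuron pass through them in a ring. Coarse pieces need few states, so they can be divided into many short stages, which makes the spike train regular. The finest piece needs many states, but it is short enough to be run as a single stage.

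We make four contributions:
\begin{enumerate}
\item We sharpen the approximation theorem of Jia and Xiao under its original hypotheses, and we find the optimal rate for every smoothness $s\ge1$.
\item We determine the optimal number of states as a joint function of accuracy and window length, together with the optimal window and spike count.
\item We show that monotonicity saves exactly a logarithmic factor in the state count for Lipschitz activations.
\item We give matching upper and lower bounds for the four activations fitted by Jia and Xiao.
\end{enumerate}

\section{Related Work}
\paragraph{Finite-state neurons and coin automata.}
The closest result is Theorem~1 and Corollary~1 of \citet{jia2026}; we know of no later improvement for their model. Finite-state activation units also appear in stochastic computing \citep{brown2001}. \citet{mossel2005} related finite automata driven by a biased coin to rational functions, and \citet{morina2022} realized rational functions through stationary laws of ladder-shaped chains. Our basic block is such a chain. The principle that the size of a kinetic scheme bounds its logarithmic sensitivity, which we use for ReLU, is known \citep{owen2023}.

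\paragraph{Approximation with positive coefficients.}
\citet{lorentz1963} obtained the rate $n^{-s/2}$ for smooth, strictly positive functions using nonnegative Bernstein coefficients. \citet{borwein1980} gave upper bounds for rational functions with positive coefficients. \citet{vinayak2019} bounded the degree-$d$ Bernstein coefficients of the degree-$m$ Chebyshev polynomial by $(d+1)e^{m^2/d}$ and derived a logarithmic gain in a statistical problem. Our logarithmic gain rests on the same phenomenon, but we must also keep the coefficients nonnegative where the activation vanishes. Nested approximants whose differences have nonnegative coefficients come from \citet{nacu2005} and \citet{holtz2011}. Our lower bound uses the zero-counting inequality of \citet{obrechkoff1923}.

\paragraph{Precision of Markov counters.}
A ring of equal stages is the classical way to make a waiting time regular, and \citet{aldous1987} proved that it is optimal. Related bounds on long-time Fano factors are given by \citet{barato2015}. Our finite-window variance bound is an application of the perturbation method behind kinetic uncertainty relations \citep{garrahan2017,diterlizzi2019}. These works concern a fixed chain, whereas a neuron must be regular and have the correct rate at every input.

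\section{Finite-State Markov Approximation}
\subsection{Rate curves and their optimal accuracy}
We map the input interval $[I_{\min},I_{\max}]$ affinely onto $[0,1]$, call the normalized input $u$, and write $\|\cdot\|$ for the supremum norm on $[0,1]$. An \emph{$n$-state neuron} is a CTMC on at most $n$ states together with a set $S$ of transitions that emit a spike. Its rates $q_{ij}(u)$, $i\ne j$, are affine and nonnegative on $[0,1]$, and it has a unique stationary law $\pi(u)$ for each $u$. The stationary spike flux and the best error for a target $\phi$ are
\[
F(u)=\sum_{(i,j)\in S}\pi_i(u)q_{ij}(u),
\qquad
E_n(\phi)=\inf_{n\text{-state neurons}}\|F-\phi\|.
\]

For real $s\ge1$ put $r=\lceil s\rceil-1$ and
\[
[f]_s=\sup_{u\ne v}\frac{|f^{(r)}(u)-f^{(r)}(v)|}{|u-v|^{s-r}}.
\]
Let $\cM_s$ be the class of nondecreasing $C^r$ activations $\phi:\mathbb R\to[0,1]$ with $[\phi]_s\le1$. Errors are measured on $[0,1]$ only. Every nondecreasing $1$-Lipschitz map from $[0,1]$ to itself is the restriction of a member of $\cM_1$. We write $\omega(\phi,t)$ for the modulus of continuity on $[0,1]$, and $a\asymp_s b$ when $a/b$ lies between positive constants that depend only on $s$.

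\begin{theorem}[Optimal uniform approximation]
\label{thm:main}
Let $n\ge2$.
\begin{enumerate}
\item[(a)] There is an absolute constant $C$ such that every continuous nondecreasing $\phi:[0,1]\to[0,\infty)$ satisfies
\[
E_n(\phi)\le C\,\omega\Bigl(\phi,\frac1{\sqrt{n\log n}}\Bigr).
\]
\item[(b)] For every real $s\ge1$,
\[
\sup_{\phi\in\cM_s}E_n(\phi)\asymp_s(n\log n)^{-s/2}.
\]
\end{enumerate}
\end{theorem}

Appendix~\ref{app:lower} proves the lower bound, and Appendix~\ref{app:upper} proves the upper bounds.

\subsection{Finite-window decoding}
Let $N(T)$ be the number of spikes in $[0,T]$ at a constant input $u$. A neuron \emph{decodes $\phi$ to accuracy $\eps$ in time $T$} if, started from its stationary law,
\begin{equation}
\sup_{u\in[0,1]}\E_u\Bigl(\frac{N(T)}{T}-\phi(u)\Bigr)^2\le\eps^2.
\label{eq:decode}
\end{equation}
This criterion includes both fitting bias and sampling variance. Targeting the rate $\alpha\phi$ and decoding by $N(T)/(\alpha T)$, as in layerwise rate scaling, amounts to replacing $T$ by $\alpha T$. Let $n_s(\eps,T)$ be the least $n$ such that every $\phi\in\cM_s$ has an $n$-state neuron satisfying \eqref{eq:decode}, and set $n_s(\eps,T)=\infty$ if there is none.

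\section{Results}
\subsection{One formula links states, accuracy, and window length}
\begin{theorem}[Joint state and window complexity]
\label{thm:window}
For every $s\ge1$ there are $\eps_s,C_s>0$ such that the following holds for $0<\eps<\eps_s$. If $T<1/(2\eps)$, then $n_s(\eps,T)=\infty$. If $T\ge C_s/\eps$, then
\[
n_s(\eps,T)\asymp_s\frac{\eps^{-2/s}}{\log(1/\eps)}+\frac1{T\eps^2}.
\]
The neurons that attain the upper bound satisfy \eqref{eq:decode} from every initial state.
\end{theorem}

\begin{corollary}[Spike complexity]
\label{cor:spikes}
The optimal worst-case expected number of spikes for decoding $\cM_s$ to accuracy $\eps$ is of order $1/\eps$. For $1\le s<2$, a single neuron attains the optimal orders of states, spikes, and window length. For $s\ge2$, the shortest window compatible with the optimal order of states is of order $\eps^{-2+2/s}\log(1/\eps)$.
\end{corollary}

The proofs are in Appendices~\ref{app:lower} and~\ref{app:upper}. In particular, a monotone Lipschitz activation needs only $O(\eps^{-2}/\log(1/\eps))$ states and $O(1/\eps)$ spikes. A Poisson spike train with exactly the right rate needs order $\eps^{-2}$ spikes.

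\subsection{Monotonicity saves a logarithm}
Monotonicity is not needed for approximation to be possible, but it changes the optimal rate.

\begin{theorem}[Nonmonotone targets]
\label{thm:nonmonotone}
The supremum of $E_n(\phi)$ over all $1$-Lipschitz $\phi:[0,1]\to[0,1]$ is of order $n^{-1/2}$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The expensive targets return to zero many times, which a monotone activation cannot do.

\subsection{ReLU needs many more states than softplus or sigmoid}
\begin{theorem}[Standard activations]
\label{thm:standard}
Fix $I_{\min}<0<I_{\max}$ and $K>0$, and let $\cliprelu_K(I)=\min\{\max(I,0),K\}$. As $\eps\to0$, the least $n$ with $E_n(\phi)\le\eps$ is of order
\[
\begin{cases}
1/\eps&\text{for ReLU and }\cliprelu_K,\\
\log(1/\eps)&\text{for softplus},\\
\log(1/\eps)/\log\log(1/\eps)&\text{for sigmoid}.
\end{cases}
\]
The constants depend on the interval and on $K$.
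\end{theorem}

The proof is in Appendix~\ref{app:standard}. Unrestricted rational functions approximate ReLU with degree $O(\log^2(1/\eps))$ \citep{newman1964}, so its cost here comes from the nonnegativity of the rates.

\section{Discussion}
Our lower bounds allow fully connected chains, which have order $n^2$ free parameters. Our upper bounds use chains with at most three transitions out of each state. Dense connectivity can therefore improve only the constants in these results.

As in the theorem of Jia and Xiao, we do not bound the size of the transition rates. Our neurons use fast silent transitions, and the total number of transitions is a separate cost that we do not optimize. The finite-window results concern one neuron at constant input. Their lower bounds on states assume a stationary start, so they also cover a worst-case initial state, but not a neuron that is reset to a chosen state before each window.

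\section{Conclusion}
For monotone activations of any H\"older smoothness $s\ge1$, the state, spike, and window requirements of affine Markov neurons are now known up to constants. Positivity of the rates sets the cost of fitting, the length of a cycle sets the cost of reducing variance, and a ring of birth--death blocks meets both limits at once.

\begin{thebibliography}{99}
\small
\bibitem[Aldous and Shepp(1987)]{aldous1987}
D.~Aldous and L.~Shepp. The least variable phase type distribution is Erlang. \emph{Stochastic Models}, 3:467--473, 1987.
\bibitem[Anantharam and Tsoucas(1989)]{anantharam1989}
V.~Anantharam and P.~Tsoucas. A proof of the Markov chain tree theorem. \emph{Statist. Probab. Lett.}, 8:189--192, 1989.
\bibitem[Barato and Seifert(2015)]{barato2015}
A.~C. Barato and U.~Seifert. Universal bound on the Fano factor in enzyme kinetics. \emph{J. Phys. Chem. B}, 119, 2015. arXiv:1505.03450.
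\bibitem[Bergweiler and Eremenko(2015)]{bergweiler2015}
W.~Bergweiler and A.~Eremenko. Distribution of zeros of polynomials with positive coefficients. \emph{Ann. Acad. Sci. Fenn. Math.}, 40, 2015. arXiv:1409.4640.
\bibitem[Borwein(1980)]{borwein1980}
P.~B. Borwein. Rational functions with positive coefficients, polynomials and uniform approximations. \emph{Pacific J. Math.}, 88:55--68, 1980.
\bibitem[Braess(1984)]{braess1984}
D.~Braess. On the conjecture of Meinardus on rational approximation of $e^x$, II. \emph{J. Approx. Theory}, 40:375--379, 1984.
\bibitem[Brown and Card(2001)]{brown2001}
B.~D. Brown and H.~C. Card. Stochastic neural computation I: Computational elements. \emph{IEEE Trans. Comput.}, 50:891--905, 2001.
\bibitem[DeVore and Lorentz(1993)]{devore1993}
R.~A. DeVore and G.~G. Lorentz. \emph{Constructive Approximation}. Springer, 1993.
\bibitem[Di~Terlizzi and Baiesi(2019)]{diterlizzi2019}
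I.~Di~Terlizzi and M.~Baiesi. Kinetic uncertainty relation. \emph{J. Phys. A}, 52:02LT03, 2019.
\bibitem[Garrahan(2017)]{garrahan2017}
J.~P. Garrahan. Simple bounds on fluctuations and uncertainty relations for first-passage times of counting observables. \emph{Phys. Rev. E}, 95:032134, 2017.
\bibitem[Holtz et~al.(2011)]{holtz2011}
O.~Holtz, F.~Nazarov, and Y.~Peres. New coins from old, smoothly. \emph{Constr. Approx.}, 33:331--363, 2011.
\bibitem[Jia and Xiao(2026)]{jia2026}
R.~Jia and Z.-C. Xiao. Activation-flexible ANN-to-SNN conversion with finite-state Markov neurons. arXiv:2609.30102, 2026.
\bibitem[Lorentz(1963)]{lorentz1963}
G.~G. Lorentz. The degree of approximation by polynomials with positive coefficients. \emph{Math. Ann.}, 151:239--251, 1963.
\bibitem[Morina et~al.(2022)]{morina2022}
G.~Morina, K.~{\L}atuszy\'nski, P.~Nayar, and A.~Wendland. From the Bernoulli factory to a dice enterprise via perfect sampling of Markov chains. \emph{Ann. Appl. Probab.}, 32, 2022. arXiv:1912.09229.
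\bibitem[Mossel and Peres(2005)]{mossel2005}
E.~Mossel and Y.~Peres. New coins from old: Computing with unknown bias. \emph{Combinatorica}, 25:707--724, 2005.
\bibitem[Nacu and Peres(2005)]{nacu2005}
\c{S}.~Nacu and Y.~Peres. Fast simulation of new coins from old. \emph{Ann. Appl. Probab.}, 15:93--115, 2005.
\bibitem[Newman(1964)]{newman1964}
D.~J. Newman. Rational approximation to $|x|$. \emph{Michigan Math. J.}, 11:11--14, 1964.
\bibitem[Obrechkoff(1923)]{obrechkoff1923}
N.~Obrechkoff. Sur un probl\`eme de Laguerre. \emph{C. R. Acad. Sci. Paris}, 177:102--104, 1923.
\bibitem[Owen and Horowitz(2023)]{owen2023}
J.~A. Owen and J.~M. Horowitz. Size limits the sensitivity of kinetic schemes. \emph{Nature Communications}, 14:1280, 2023.
\bibitem[Vinayak et~al.(2019)]{vinayak2019}
R.~K. Vinayak, W.~Kong, G.~Valiant, and S.~M. Kakade. Maximum likelihood estimation for learning populations of parameters. In \emph{ICML}, 2019. arXiv:1902.04553.
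\end{thebibliography}

\appendix

\section{Stationary Flux and the Ring Construction}
\label{app:ring}
The positive constants $c,C$ may change from line to line. Before Appendix~\ref{app:standard} they depend at most on $s$. We use three classical facts about a fixed compact interval \citep{devore1993}. Here the \emph{$\rho$-ellipse} has its foci at the endpoints, and its semiaxes sum to $\rho$ times the half-length.
\begin{itemize}
\item \emph{Jackson's theorem.} If $|f|\le1$ and $[f]_s\le1$, then $f$ is within $Cm^{-s}$ of a polynomial of degree at most $m$.
\item \emph{Bernstein's theorem.} A function holomorphic and bounded by $1$ inside the $\rho$-ellipse is within $2\rho^{-m}/(\rho-1)$ of a polynomial of degree at most $m$ on the interval.
\item \emph{Bernstein's growth inequality.} A polynomial of degree at most $m$ bounded by $1$ on the interval is bounded by $\rho^m$ on the $\rho$-ellipse.
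\end{itemize}

The degree-$d$ Bernstein coefficients of a polynomial $P$ of degree at most $d$ are defined by
\[
P(u)=\sum_{i=0}^d\beta_i^d(P)\binom di u^i(1-u)^{d-i}.
\]
Raising $d$ replaces the coefficients by convex combinations of them. The coefficients of a product are convex combinations of products of coefficients. Let $\cP_d$ consist of the polynomials with all $\beta_i^d\ge0$, and let
\[
\cR_d=\{P/Q:\ P,Q\in\cP_d,\ Q>0\text{ on }[0,1]\}.
\]
In the variable $x=u/(1-u)$, these are the ratios $p(x)/q(x)$ of polynomials with nonnegative coefficients such that $q(0)>0$ and $\deg p\le\deg q\le d$. The classes increase with $d$. The sum and product of members of $\cR_d$ and $\cR_{d'}$ lie in $\cR_{d+d'}$. Each $\cR_d$ is closed under adding or multiplying by nonnegative constants, and under reciprocals of functions that are positive on $[0,1]$.

\begin{lemma}
\label{lem:tree}
The flux of an $n$-state neuron belongs to $\cR_n$.
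\end{lemma}
\begin{proof}
By the Markov chain tree theorem \citep{anantharam1989}, $\pi_i=W_i/\sum_jW_j$, where $W_i$ is the sum, over spanning trees directed toward $i$, of the product of the rates on the tree. The denominator is positive because uniqueness of $\pi$ makes some state reachable from all others. Each rate lies in $\cP_1$, so $W_i\in\cP_{n-1}$ and $W_iq_{ij}\in\cP_n$.
\end{proof}

The next lemma is an approximate converse that also controls the spike count.

\begin{lemma}[Ring construction]
\label{lem:ring}
Take finitely many $g_j\in\cR_{d_j}$, with integers $d_j,k_j\ge1$, and suppose that $h=\sum_jg_j$ is positive on $[0,1]$. Put
\[
V=h^{-3}\sum_j g_j^2/k_j.
\]
For every $\zeta>0$ there is a neuron with $1+\sum_jk_j(d_j+1)$ states such that $\|F-1/h\|\le\zeta$ and, for every $u$, every $T$, and every initial state,
\[
\E_u\bigl(N(T)-TF(u)\bigr)^2\le C+2T\bigl(V(u)+\zeta\bigr).
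\]
\end{lemma}
\begin{proof}
Adding a small constant to all Bernstein coefficients of the numerators and denominators changes $1/h$ and $V$ by an arbitrarily small uniform amount. We may therefore assume that these coefficients are positive.

\emph{One block.} Fix $j$, drop the index, and write $k/g=\sum_{i=0}^dc_iw_ix^i/\sum_{i=0}^dw_ix^i$ with $c_i,w_i>0$. Let $\mathcal G(u)$ generate the chain on $\{0,\dots,d\}$ with transitions
\[
i\to i+1\ \text{ at rate }w_{i+1}u,\qquad i+1\to i\ \text{ at rate }w_i(1-u).
\]
For every $u\in[0,1]$, the right kernel of $\mathcal G(u)$ consists of the constant vectors. Its stationary law $\nu_i(u)\propto w_iu^i(1-u)^{d-i}$ is continuous in $u$ and satisfies $\sum_i\nu_ic_i=k/g$. A \emph{block} runs with generator $\gamma\mathcal G(u)$ and exits from state $i$ at rate $c_i$.

Put $D=\operatorname{diag}(c_i)$ and $M_\gamma=(D-\gamma\mathcal G)^{-1}$. The first two moments of the exit time, as vectors indexed by the starting state, are $M_\gamma\one$ and $2M_\gamma^2\one$. The matrix $M_\gamma$ is nonnegative with row sums at most $1/\min_i c_i$. Let $M$ be a limit point along any sequence with $\gamma\to\infty$ and inputs converging to $u$. The identities $\mathcal GM_\gamma=(DM_\gamma-\mathrm{Id})/\gamma$ and $\nu DM_\gamma=\nu$ give $\mathcal G(u)M=0$ and $\nu DM=\nu$. Hence $M=(g/k)\one\nu$. By compactness, the mean and variance of the exit time tend to $g/k$ and $g^2/k^2$, uniformly in $u$ and in the starting state.

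\emph{The ring.} Place $k_j$ copies of block $j$, for all $j$, in a row. Each block exits to state $0$ of the next. The last block exits to one extra state, which returns to state $0$ of the first block at rate $\gamma$. Only this return emits a spike. The extra state is reachable from every state, so the stationary law is unique.

The interspike intervals $\tau_1,\tau_2,\dots$ are i.i.d. Their mean $\mu=1/F$ and variance $\sigma^2$ tend uniformly to $h$ and $\sum_jg_j^2/k_j\le h^2$. For large $\gamma$ we thus have $\|F-1/h\|\le\zeta$ and $\sigma^2/\mu^3\le V+\zeta$. Also, the wait for the next spike from any state has second moment at most $3\mu^2$.

Let $\tau_0$ be the time of the first spike, and let $W$ be the wait for the first spike after time $T$. Then
\[
\sum_{i=1}^{N(T)}(\tau_i-\mu)=T-\mu N(T)+W-\tau_0.
\]
The event $\{N(T)\ge i\}$ depends only on $\tau_0,\dots,\tau_{i-1}$. By Wald's identities, the left side has mean zero and second moment $\sigma^2\E N(T)$. Since $\E W^2$, $\E\tau_0^2$, and $\sigma^2$ are at most $3\mu^2$, we get $\E N(T)\le T/\mu+2$ and
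\[
\E(\mu N(T)-T)^2\le2\sigma^2T/\mu+C\mu^2.
\]
Divide by $\mu^2$.
\end{proof}

Using the single piece $g_1=1/(R+\zeta)$ with $k_1=1$ and letting $\zeta\to0$ gives
\begin{equation}
E_{d+2}(\phi)\le\|\phi-R\|\qquad\text{for every }R\in\cR_d.
\label{eq:oneblock}
\end{equation}

\section{Lower Bounds for Arbitrary Transition Graphs}
\label{app:lower}
Obrechkoff's inequality states that a nonzero polynomial of degree at most $n$ with nonnegative coefficients has at most $2\theta n/\pi$ zeros, counted with multiplicity, in the sector $\{z\ne0:|\arg z|\le\theta\}$, for $0\le\theta\le\pi/2$. See \citet{obrechkoff1923} or \citet[equation (1.3)]{bergweiler2015}.

\begin{lemma}[Few oscillations]
\label{lem:osc}
Let $n\ge2$, and let $R\in\cR_n$ be nonzero. Suppose that $\log R$ is alternately at least $n^{-s}$ and at most $-n^{-s}$ at $M$ increasing points of $[1/3,2/3]$. Then $M\le C_0\sqrt{n\log n}$, where $C_0$ depends only on $s$.
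\end{lemma}
\begin{proof}
Assume $M\ge2$. Write $R=p(x)/q(x)$, so that the points lie in $1/2\le x\le2$, and put $\theta=\sqrt{(\log n)/n}<1$. Let $p_1$ and $q_1$ be the monic factors of $p$ and $q$ that carry their zeros in the sector $|\arg z|\le\theta$. These factors are real and positive for $x>0$, and $\deg p_1+\deg q_1\le4\theta n/\pi$.

Write $\log R=\log(p_1/q_1)+U$. Then $U'(x)$ is a sum of at most $2n$ terms $\pm1/(x-z)$, where each $z$ is at distance at least $\frac12\sin\theta\ge\theta/4$ from $[1/2,2]$. Hence $U'$ is holomorphic and bounded by $16n/\theta$ within distance $\theta/8$ of this interval. That region contains the $(1+c\theta)$-ellipse. Apply Bernstein's theorem to $U'$ and integrate. This gives a real polynomial $H$ of degree at most $C\theta^{-1}\log n$ with $|U-H|<n^{-s}$ on $[1/2,2]$.

The function $\log(p_1/q_1)+H$ alternates in sign at the $M$ points. By Rolle's theorem, its derivative has at least $M-2$ zeros. This derivative is a nonzero rational function whose numerator has degree at most $\deg H+\deg p_1+\deg q_1$. Therefore
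\[
M\le2+C\theta^{-1}\log n+4\theta n/\pi\le C_0\sqrt{n\log n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}(b)]
Fix a smooth nondecreasing $\phi_0:\mathbb R\to[1/4,3/4]$ with $[\phi_0]_s\le1/2$ that is affine with positive slope on $[0,1]$. Fix a smooth $\chi$ supported in $[0,1]$ and equal to $1$ on $[1/3,2/3]$. Since $s\ge1$, there is $a=a(s)>0$ such that
\[
\phi_m(u)=\phi_0(u)+am^{-s}\chi(u)\cos(\pi mu)
\]
belongs to $\cM_s$ for all integers $m\ge1$.

Take $m=\lceil4C_0\sqrt{n\log n}\rceil$, and suppose that an $n$-state neuron has $\|F-\phi_m\|\le am^{-s}/2$. Then $R=F/\phi_0$ lies in $\cR_{n+1}$, and $(-1)^i\log R(i/m)\ge cm^{-s}$ at each point $i/m\in[1/3,2/3]$. There are at least $m/3-1$ such points. For large $n$ we have $cm^{-s}\ge(n+1)^{-s}$, so this contradicts Lemma~\ref{lem:osc}. Thus $E_n(\phi_m)\ge am^{-s}/2$ for large $n$. The remaining $n$ follow because $E_n$ is nonincreasing in $n$.
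\end{proof}

\begin{lemma}[Finite-window variance]
\label{lem:variance}
A stationary $n$-state neuron satisfies $\Var N(T)\ge TF/n$ for every input and every $T>0$.
\end{lemma}
\begin{proof}
Fix the input, discard transient states, and assume $F>0$. The flow $J_{ij}=\pi_iq_{ij}$ is a circulation, so it is a nonnegative combination of simple directed cycles. Keep only the cycles that contain a spike transition. They form a circulation $J'$ with $0\le J'\le J$ and $J'=J$ on $S$. Each kept cycle has at most $n$ edges, so $\sum J'_{ij}\le nF$.

On edges with positive rate, put $a_{ij}=J'_{ij}/J_{ij}\in[0,1]$. For $|t|<1$, the rates $q_{ij}(1+ta_{ij})$ still have stationary law $\pi$, and their expected spike count is $(1+t)FT$. The derivative at $t=0$ of the likelihood ratio of a path $X$ is
\[
Y=\sum_{i\ne j}a_{ij}\Bigl(N_{ij}(T)-q_{ij}\int_0^T\one\{X(v)=i\}\,dv\Bigr),
\]
where $N_{ij}$ counts jumps from $i$ to $j$. We may differentiate the expected count under the expectation, since the number of jumps is dominated by a Poisson variable. This gives $\E[N(T)Y]=FT$. The compensated counts are orthogonal martingales, so $\E Y=0$ and
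\[
\E Y^2=T\sum a_{ij}^2J_{ij}\le T\sum J'_{ij}\le TnF.
\]
The Cauchy--Schwarz inequality now gives $(FT)^2\le TnF\,\Var N(T)$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:window}]
Under \eqref{eq:decode}, every value of $\phi$ on $[0,1]$ lies within $\eps$ of $T^{-1}\mathbb Z$. If $T<1/(2\eps)$, the closed $\eps$-neighborhoods of these lattice points are disjoint, so the interval $\phi([0,1])$ has length at most $2\eps$. This fails for $\phi_0$ when $\eps$ is small.

For any $T$, the expectation in \eqref{eq:decode} equals $(F-\phi)^2+T^{-2}\Var N(T)$. The first term and Theorem~\ref{thm:main}(b) give $n\log n\ge c\eps^{-2/s}$, hence $n\ge c\eps^{-2/s}/\log(1/\eps)$. The second term, for $\phi\equiv1$, and Lemma~\ref{lem:variance} give $n\ge(1-\eps)/(T\eps^2)$.
\end{proof}

For a nonzero $R=p/q\in\cR_n$ we also have
\begin{equation}
\frac{d\log R}{d\log x}=\frac{xp'(x)}{p(x)}-\frac{xq'(x)}{q(x)}.
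\label{eq:slope}
\end{equation}
Each term on the right is the mean of a law on $\{0,\dots,n\}$, and its derivative in $\log x$ is the variance of that law. So the slope \eqref{eq:slope} has absolute value at most $n$ and total variation at most $2n$.

\begin{proof}[Proof of Theorem~\ref{thm:nonmonotone}]
The upper bound is the Bernstein polynomial estimate used by \citet{jia2026}. The polynomial with coefficients $\phi(i/d)$ is within $1/(2\sqrt d)$ of $\phi$, and \eqref{eq:oneblock} applies.

For the lower bound, let $\phi(u)=(1+\cos\pi mu)/(\pi m)$ with $m$ large, and suppose that $\|F-\phi\|\le1/(2\pi m)$. Between consecutive points $i/m\in[1/3,2/3]$, the function $\log F$ alternately rises and falls by at least $\log3$. These points are at most $5/m$ apart in $\log x$. The slope \eqref{eq:slope} therefore has total variation at least $cm^2$, which forces $m\le C\sqrt n$. Choosing $m$ just above this bound gives $E_n(\phi)\ge c/\sqrt n$.
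\end{proof}

\section{Bernstein Coefficients of Good Approximants}
\label{app:coeff}
Write $\|\cdot\|_*$ for the supremum norm on $[-1,2]$. If $P$ has degree at most $m$ and $u\in[0,1]$, Bernstein's growth inequality on $[-1,2]$ gives $|P(z)|\le\exp(Cm|z-u|)\|P\|_*$ for complex $z$. Cauchy's estimate with radius $j/m$ then gives
\begin{equation}
|P^{(j)}(u)|/j!\le(Cm/j)^j\,\|P\|_*\qquad(j\ge1).
\label{eq:deriv}
\end{equation}

\begin{lemma}
\label{lem:coeff}
Let $u=i/d$. There are numbers $\xi_j$ with $|\xi_j|\le(j/d)^{j/2}$ such that every polynomial $P$ of degree at most $d$ satisfies
\begin{equation}
\beta_i^d(P)=P(u)+\sum_{j=1}^d\xi_j\frac{P^{(j)}(u)}{j!}.
\label{eq:expand}
\end{equation}
If $\deg P\le m\le d$, then
\begin{equation}
|\beta_i^d(P)-P(i/d)|\le\frac{Cm}{\sqrt d}\exp\Bigl(\frac{Cm^2}{d}\Bigr)\|P\|_*.
\label{eq:coeff}
\end{equation}
\end{lemma}
\begin{proof}
Let $\xi_j$ be the coefficient $\beta_i^d$ of $v\mapsto(v-u)^j$. Taylor's formula gives \eqref{eq:expand}. Raise the identity
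\[
1+z(v-u)=v\bigl(1+z(1-u)\bigr)+(1-v)(1-zu)
\]
to the power $d$ and take the $i$th Bernstein coefficient in $v$:
\[
\sum_{j=0}^d\binom dj\xi_jz^j=\bigl(1+z(1-u)\bigr)^i(1-zu)^{d-i}.
\]
Now use $|1+y|\le\exp(\operatorname{Re}y+|y|^2/2)$. The linear terms cancel because $i=du$, so the right side has modulus at most $\exp(d|z|^2/8)$. Cauchy's estimate on $|z|=2\sqrt{j/d}$ and the bound $\binom dj\ge(d/j)^j$ give $|\xi_j|\le(ej/(4d))^{j/2}\le(j/d)^{j/2}$.

Finally, for $y\ge0$ the Cauchy--Schwarz inequality gives
\begin{equation}
\sum_{j\ge1}\frac{y^j}{j^{j/2}}\le y\sum_{j\ge0}\frac{y^j}{\sqrt{j!}}\le\sqrt2\,y\exp(y^2).
\label{eq:series}
\end{equation}
Combining \eqref{eq:deriv}, \eqref{eq:expand}, and \eqref{eq:series} with $y=Cm/\sqrt d$ proves \eqref{eq:coeff}.
\end{proof}

A smooth monotone function is flat where it is small. Precisely, if $f:\mathbb R\to[0,\infty)$ is nondecreasing and $[f]_s\le C$, then
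\begin{equation}
|f^{(j)}(u)|\le C\,\frac{f(u)+t^s}{t^j}\qquad(1\le j\le r,\ t>0).
\label{eq:flat}
\end{equation}
Indeed, the degree-$r$ Taylor polynomial of $f$ at $u$ is bounded in absolute value by $f(u)+Ct^s$ on $[u-t,u]$. Rescale this interval and use the equivalence of norms on polynomials of degree at most $r$.

Now let $f:\mathbb R\to[0,2]$ be nondecreasing with $[f]_s\le C$, and put $e_\ell=2^{-\ell s}$. Jackson's theorem gives polynomials $p_\ell$, $\ell\ge0$, such that
\begin{equation}
\deg p_\ell\le2^\ell,\qquad\|f-p_\ell\|_*\le Ce_\ell.
\label{eq:jackson}
\end{equation}
By \eqref{eq:coeff}, for $\ell\ge1$ and $d\ge2^\ell$,
\begin{equation}
|\beta_i^d(p_\ell-p_{\ell-1})|\le Ce_\ell\exp(C4^\ell/d).
\label{eq:increment}
\end{equation}

\begin{lemma}
\label{lem:relative}
For $\ell\ge0$, $d\ge2^\ell$, and $0\le i\le d$,
\[
|\beta_i^d(p_\ell)-f(i/d)|\le\tfrac12f(i/d)+Ce_\ell\exp(C4^\ell/d).
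\]
\end{lemma}
\begin{proof}
Let $u=i/d$, and let $\Pi$ be the degree-$r$ Taylor polynomial of $f$ at $u$. We claim that
\begin{equation}
|(p_\ell-\Pi)^{(j)}(u)|/j!\le e_\ell\,(C2^\ell/j)^j\qquad(j\ge1).
\label{eq:taylor}
\end{equation}
For $j\ge r+2$, apply \eqref{eq:deriv} to each $p_v-p_{v-1}$ with $1\le v\le\ell$ and sum. The sum is dominated by its last term because $j-s\ge1$, and the bound holds at every point of $[0,1]$.

For $j\le r+1$, take an interval of length $2^{-\ell}$ in $[0,1]$ that contains $u$. On it, the bound for $j=r+2$ shows that $p_\ell$ is within $Ce_\ell$ of its degree-$(r+1)$ Taylor polynomial at $u$. Both $p_\ell-f$ and $f-\Pi$ are also $O(e_\ell)$ there. The two Taylor polynomials thus differ by $O(e_\ell)$ on the interval, and equivalence of norms proves \eqref{eq:taylor}.

By \eqref{eq:expand}, \eqref{eq:series}, and \eqref{eq:taylor},
\[
|\beta_i^d(p_\ell)-f(u)|\le Ce_\ell\exp(C4^\ell/d)+C\sum_{j=1}^rd^{-j/2}|f^{(j)}(u)|.
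\]
Use \eqref{eq:flat} with $t$ a sufficiently large constant multiple of $d^{-1/2}$. The last term is then at most $\frac12f(u)+Cd^{-s/2}$. Since $d^{-s/2}=e_\ell(4^\ell/d)^{s/2}$, the lemma follows.
\end{proof}

\section{Optimal Neurons for Monotone Activations}
\label{app:upper}
For the data of Lemma~\ref{lem:ring}, call $g_j$ a \emph{piece}, $k_j$ its \emph{multiplicity}, and $\sum_jk_jd_j$ the \emph{cost}. The upper bounds in Theorems~\ref{thm:main} and~\ref{thm:window} follow from one decomposition.

\begin{proposition}
\label{prop:pieces}
Let $s\ge1$, let $\eps$ be small enough in terms of $s$, and let $1\le k\le1/\eps$. For every $\phi\in\cM_s$ there are pieces and multiplicities with $h>0$ such that
\[
\|1/h-\phi\|\le C\eps,\qquad\|V\|\le\frac Ck,\qquad
\sum_jk_jd_j\le C\Bigl(\frac{\eps^{-2/s}}{\log(1/\eps)}+k\Bigr).
\]
\end{proposition}

The borderline case $s=2$ needs the following exact splitting of a piece into local pieces of smaller degree. The other cases do not use it.

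\begin{lemma}[Localization]
\label{lem:local}
Let $d$ exceed a suitable absolute constant, and let $g=P/Q$, where all degree-$d$ Bernstein coefficients of $P$ and $Q$ lie in $[d^{-3},d^3]$. Put $w=\lceil d^{3/4}\rceil$. Partition $\{0,\dots,d\}$ into runs $B$ of $w$ consecutive integers, the last possibly shorter, and let $U_B=\{u\in[0,1]:\dist(du,B)\le w\}$. Then $g=g^\circ+\sum_Bg_B$ with $g^\circ\in\cR_{Cd}$, $g_B\in\cR_{5w}$, and
\[
g^\circ(u)+\sum_{B:\,u\notin U_B}g_B(u)\le g(u)/d.
\]
\end{lemma}
\begin{proof}
Write $g=p/q$ with $p=\sum_ia_i\binom dix^i$ and $q=\sum_jb_j\binom djx^j$. Let $p_B$ keep the terms with $i\in B$, and let $q_B$ keep those with $\dist(j,B)\le2w$. Put $\theta=d^{-3}$. We claim that, coefficient by coefficient,
\begin{equation}
p_B\,(q-q_B)\le\theta\,p\,q_B.
\label{eq:dominate}
\end{equation}
A coefficient on the left is a sum of at most $w$ terms $a_ib_j\binom di\binom dj$ with $i\in B$ and $|i-j|>2w$. Move $i$ and $j$ toward each other by $w$ steps each, reaching $i'$ and $j'$. A simultaneous step at gap $t$ multiplies the product of the binomial coefficients by at least $1+(t-1)/d$. Hence
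\[
\binom d{i'}\binom d{j'}\ge\exp\Bigl(\frac{w^2}{2d}\Bigr)\binom di\binom dj.
\]
Since $\dist(i',B)\le w$, the term $a_{j'}b_{i'}\binom d{j'}\binom d{i'}$ occurs in the corresponding coefficient of $pq_B$. For large $d$ we have $wd^{12}\exp(-\sqrt d/2)\le\theta$, which proves \eqref{eq:dominate}.

Let $M\le2d^{1/4}$ be the number of runs, and set
\[
g_B=\frac{p_B}{(1+M\theta)q_B},\qquad
g^\circ=\frac1{1+M\theta}\sum_B\frac{\theta pq_B-p_B(q-q_B)}{q\,q_B}.
\]
These functions sum to $g$, and all numerators have nonnegative coefficients. In each fraction, cancel the lowest power of $x$ that occurs in $q_B$; by \eqref{eq:dominate} it also divides the numerators in $g^\circ$. This shows that $g_B\in\cR_{5w}$. Putting $g^\circ$ over a common denominator shows that $g^\circ\in\cR_{d+5wM}$.

Finally, $g^\circ\le M\theta g$, and \eqref{eq:dominate} gives $g_B\le p_B/q+\theta g$. If $u\notin U_B$, Hoeffding's inequality for the binomial law gives $p_B/p\le2d^6\exp(-2w^2/d)\le\theta$. The sum in the statement is therefore at most $3M\theta g\le g/d$.
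\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pieces}]
Put
\[
\eta=\frac1{4s},\qquad\delta=\eps^{1-\eta},\qquad\psi=\phi+\eps,\qquad
\Lambda=\frac{\eps^{-2/s}}{\log(1/\eps)}.
\]
We construct $h$ close to $1/\psi$.

\paragraph{Step 1: separating the low firing rates.}
Fix a smooth $\Theta:\mathbb R\to[1,\infty)$ with $0\le\Theta'\le1$ and $\Theta(y)=y$ for $y\ge2$. Then $\Theta(y)\ge y$ for all $y$. Define
\[
f=\delta\,\Theta(\psi/\delta),\qquad G(y)=\frac1y-\frac1{\delta\,\Theta(y/\delta)},
\qquad\text{so that}\qquad\frac1\psi=\frac1f+G(\psi).
\]
The function $f$ is nondecreasing and $\max(\psi,\delta)\le f\le2$. Also $0\le-G'(y)\le y^{-2}$ for $y>0$, and $G(y)=0$ for $y\ge2\delta$.

We check that $[f]_s\le C$. Put $\tilde\psi(v)=\psi(\delta^{1/s}v)/\delta$, so that $[\tilde\psi]_s\le1$ and $[f]_s=[\Theta\circ\tilde\psi]_s$. On the interval $\{\tilde\psi\le2\}$, the derivatives of $\tilde\psi$ up to order $r$ are bounded by \eqref{eq:flat} with $t=1$. The chain rule therefore bounds the seminorm of $\Theta\circ\tilde\psi$ there. On the interval $\{\tilde\psi\ge2\}$ we have $\Theta\circ\tilde\psi=\tilde\psi$. These two closed intervals cover $\mathbb R$, so the two bounds add.

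\paragraph{Step 2: a staircase for $G(\psi)$.}
Let $y_i=i\eps$ and $m=\lceil2\delta/\eps\rceil$, so that $y_{m+2}\le3\delta$. On the interval $\{\psi\le3\delta\}$, the Lipschitz constant of $\psi$ is at most $C\delta^{1-1/s}$. This is the hypothesis when $s=1$, and it follows from \eqref{eq:flat} with $t=\delta^{1/s}$ when $s>1$. For $1\le i\le m$, the subsets $\{\psi\le y_{i+1}\}$ and $\{\psi\ge y_{i+2}\}$ of $[0,1]$ are thus separated by a gap of length at least $c\eps\delta^{1/s-1}\ge c\eps^{\eta+1/s}$.

Let $x_i$ be the value of $x$ at the midpoint of this gap, and put
\[
\sigma_i=\frac1{1+(x/x_i)^b}\in\cR_b,\qquad b=\bigl\lceil C\eps^{-\eta-1/s}\log(1/\eps)\bigr\rceil.
\]
Since $d\log x/du\ge4$, the function $\sigma_i$ is within $\eps^2$ of $1$ on the first set and of $0$ on the second. If either set is empty, use the appropriate constant $0$ or $1$ instead. Define
\[
g_{\rm low}=\sum_{i=1}^m\bigl(G(y_i)-G(y_{i+1})\bigr)\sigma_i\in\cR_{mb}.
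\]
The weights are nonnegative and sum to $G(\eps)\le1/\eps$. If $y_j\le\psi(u)<y_{j+1}$, it follows that
\[
G(y_j)-\eps\le g_{\rm low}(u)\le G(y_{\max(j-1,1)})+\eps.
\]
The bound on $G'$ then gives
\begin{equation}
-\eps\le g_{\rm low}-G(\psi)\le C\eps/\psi^2.
\label{eq:stair}
\end{equation}
Moreover, $g_{\rm low}\le C/\psi$ everywhere and $g_{\rm low}\le\eps$ where $\psi\ge3\delta$. Hence $\psi^3g_{\rm low}^2\le C\delta$. Give this piece multiplicity $\lceil k\delta\rceil\le2\eps^{-\eta}$. Its cost is at most $C\eps^{-3\eta-1/s}\log(1/\eps)\le C\Lambda$.

\paragraph{Step 3: a telescoping sum for $1/f$.}
Take the polynomials \eqref{eq:jackson} for $f$. Let $L$ and $L_*$ be the least indices with $e_L\le\eps^{1-\eta/2}$ and $e_{L_*}\le\eps$, and write $p_*=p_{L_*}$. Let $d_*=\lceil C_1\Lambda\rceil$, where $C_1\ge1$ is so large that the exponential factors in \eqref{eq:increment} and Lemma~\ref{lem:relative} are at most $\eps^{-\eta/4}$ for $d=d_*$ and $\ell\le L_*$. For small $\eps$ we have $L<L_*$ and $d_*\ge\max(4^L,2^{L_*})$. Lemma~\ref{lem:relative} gives
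\[
\beta_i^{d_*}(p_*)\ge\delta/2-C\eps^{1-\eta/4}>0.
\]
Also $|p_*-f|\le C\eps$, so $p_*\ge f/2$ on $[0,1]$.

For a large constant $A=A(s)$, define
\[
P_\ell=p_\ell+Ae_\ell\quad(0\le\ell\le L),\qquad
D_\ell=P_{\ell-1}-P_\ell\quad(1\le\ell\le L),
\]
and $D_*=P_L-p_*$. We have $P_\ell\ge f+e_\ell$ on $[0,1]$. By Lemma~\ref{lem:relative} and \eqref{eq:increment}, the degree-$4^\ell$ Bernstein coefficients of $P_\ell$ lie in $[e_\ell,C]$, and those of $D_\ell$ lie in $[e_\ell,Ce_\ell]$.

Next apply \eqref{eq:increment} with $d=d_*$ to the levels $L<\ell\le L_*$, treating $4^\ell\le d_*$ and $4^\ell>d_*$ separately. This gives, with constants independent of $A$,
\[
|\beta_i^{d_*}(p_*-p_L)|\le Ce_L+Cd_*^{-s/2}\eps^{-\eta/4}\le Ce_L,
\]
because $d_*^{-s/2}\le\eps\log^{s/2}(1/\eps)$. For large $A$, we conclude that $D_*\in\cP_{d_*}$ and $D_*\le Ce_L$. We now have the exact identity
\[
\frac1{p_*}=\sum_{\ell=0}^Lg_\ell+g_*,\qquad
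g_0=\frac1{P_0},\quad g_\ell=\frac{D_\ell}{P_{\ell-1}P_\ell}\ \ (\ell\ge1),\quad g_*=\frac{D_*}{P_Lp_*},
\]
with $g_\ell\in\cR_{2\cdot4^\ell}$ and $g_*\in\cR_{2d_*}$.

\paragraph{Step 4: accuracy.}
The pieces sum to $h=1/p_*+g_{\rm low}$. By \eqref{eq:stair} and $|1/p_*-1/f|\le C\eps/f^2$,
\[
\Bigl|h-\frac1\psi\Bigr|\le\frac{C\eps}{\psi^2},\qquad
h\ge\frac1{2f}+G(\psi)-\eps\ge\frac1{4\psi}.
\]
Thus $\|1/h-\phi\|\le C\eps$ and $h^{-3}\le64\psi^3\le64f^3$. In particular, $g_{\rm low}$ contributes at most $C/k$ to $V$.

Give $g_*$ multiplicity one. Its cost is $2d_*\le C\Lambda$, and its contribution to $V$ is at most
\[
Cf^3g_*^2\le Ce_L^2/f\le Ce_L^2/\delta\le C\eps\le C/k.
\]

\paragraph{Step 5: the remaining multiplicities when $s\ne2$.}
Put $\kappa_\ell=\min(f/e_\ell,\,e_\ell/f)^{1/2}$. Summing two geometric series gives $\sum_\ell\kappa_\ell(u)\le C$ for every $u$. Since $g_\ell\le Ce_\ell/(f+e_\ell)^2$,
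\begin{equation}
h^{-3}g_\ell^2\le Ce_\ell\kappa_\ell^2\qquad(0\le\ell\le L).
\label{eq:level}
\end{equation}
Give $g_\ell$ multiplicity $\lceil ke_\ell\rceil$. Together these pieces contribute at most $C/k$ to $V$, and their cost is at most
\[
C4^L+Ck\sum_{\ell=0}^L2^{(2-s)\ell}.
\]
The first term is at most $C\Lambda$. If $s>2$, the second is at most $Ck$. If $s<2$, it is at most
\[
C\eps^{-1}e_L^{1-2/s}\le C\eps^{-2/s+(\eta/2)(2/s-1)}\le C\Lambda.
\]

\paragraph{Step 6: the remaining multiplicities when $s=2$.}
At level $\ell$, put $d=2\cdot4^\ell=2/e_\ell$. By Step~3, the degree-$d$ coefficients of the numerator and denominator of $g_\ell$ lie in $[e_\ell^2,C]$. Lemma~\ref{lem:local} therefore applies at all but a bounded number of levels. Treat the exceptional levels as in Step~5, at cost $O(k)$.

At each other level, split $g_\ell$ by the lemma and put $\lambda_\ell=w/d\le C2^{-\ell/2}$. Use the multiplicities
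\[
\lceil ke_\ell\lambda_\ell\rceil\ \text{ for }g^\circ,\qquad
\Bigl\lceil ke_\ell\bigl(\lambda_\ell+\sup_{U_B}\kappa_\ell\bigr)\Bigr\rceil\ \text{ for }g_B.
\]
At a point $u$, the pieces $g_B$ with $u\in U_B$ sum to at most $g_\ell$, and all the others sum to at most $g_\ell/d$. By \eqref{eq:level}, this level contributes to $V$ at most
\[
h^{-3}\Bigl(\frac{g_\ell^2}{ke_\ell\kappa_\ell}+\frac{g_\ell^2}{d^2ke_\ell\lambda_\ell}\Bigr)\le\frac{C\kappa_\ell}{k}.
\]
The sum over $\ell$ is at most $C/k$.

Since $f$ is monotone, $\kappa_\ell$ has total variation at most $2$. The intervals $U_B$ have length at least $\lambda_\ell$ and bounded overlap. On each of them, the supremum of $\kappa_\ell$ is at most its average plus its variation. Hence
\[
\lambda_\ell\sum_B\sup_{U_B}\kappa_\ell\le C\int_0^1\kappa_\ell\,du+C\lambda_\ell.
\]
Using $e_\ell d=2$, the cost of level $\ell$ is thus at most $C4^\ell+Ck\bigl(\lambda_\ell+\int_0^1\kappa_\ell\,du\bigr)$. The sum over $\ell\le L$ is at most $C4^L+Ck\le C(\Lambda+k)$.
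\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
For large $n$, apply Proposition~\ref{prop:pieces} with $k=1$ and with $\eps$ a large constant multiple of $(n\log n)^{-s/2}$. The cost is then at most $n-2$. So for each $\phi\in\cM_s$, the function $R=1/h$ satisfies
\begin{equation}
R\in\cR_{n-2},\qquad\|R-\phi\|\le C(n\log n)^{-s/2}.
\label{eq:rational}
\end{equation}
Part (b) follows from \eqref{eq:oneblock}, and from $E_n(\phi)\le1$ for bounded $n$.

For (a), put $t=(n\log n)^{-1/2}<1$ and $\omega=\omega(\phi,t)$, and note that $\phi(1)-\phi(0)\le2\omega/t$. If $\omega=0$ or $n$ is bounded, a two-state neuron with constant flux $\phi(0)$ suffices. Otherwise extend $\phi$ to $\mathbb R$ by constants, and let $\bar\phi(u)=t^{-1}\int_u^{u+t}\phi(v)\,dv$. This function is nondecreasing, $(\omega/t)$-Lipschitz, and within $\omega$ of $\phi$. Hence $\bar\phi=\phi(0)+(2\omega/t)\tilde\phi$ with $\tilde\phi\in\cM_1$. Take $R$ from \eqref{eq:rational} for $\tilde\phi$. Then $\phi(0)+(2\omega/t)R$ lies in $\cR_{n-2}$ and is within $C\omega$ of $\phi$. Apply \eqref{eq:oneblock}.
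\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:window}]
Let $\eps'=\eps/C_s$, so that $T\ge1/\eps'$. Apply Proposition~\ref{prop:pieces} with accuracy $\eps'$ and $k=\max\{1,1/(T\eps'^2)\}\le1/\eps'$. Lemma~\ref{lem:ring} with $\zeta=\eps'$ gives a neuron with the stated number of states. From any initial state,
\[
\E_u\Bigl(\frac{N(T)}T-\phi(u)\Bigr)^2\le C\Bigl(\eps'^2+\frac1{T^2}+\frac1{Tk}\Bigr)\le3C\eps'^2.
\]
This is at most $\eps^2$ when $C_s$ is large.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:spikes}]
Under \eqref{eq:decode}, $|\E_uN(T)-T\phi(u)|\le\eps T$. The window $T=C_s/\eps$ therefore uses $O(1/\eps)$ expected spikes. The target $\phi_0\ge1/4$ of Appendix~\ref{app:lower} requires $T\ge1/(2\eps)$, hence at least $c/\eps$ expected spikes. The other statements follow by comparing the two terms in Theorem~\ref{thm:window}.
\end{proof}

\section{ReLU, Clipped ReLU, Softplus, and Sigmoid}
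\label{app:standard}
\begin{proof}[Proof of Theorem~\ref{thm:standard}]
Write $I=I_{\min}+bu$ with $b=I_{\max}-I_{\min}$. By Lemma~\ref{lem:tree} and \eqref{eq:oneblock}, it suffices to estimate the least $d$ for which some $R\in\cR_d$ has $\|R-\phi\|\le\eps$.

\paragraph{ReLU and clipped ReLU.}
Let $a\in(0,1)$ correspond to $I=0$. Put $X=(1-a)u$ and $Y=a(1-u)$, so that $X-Y=u-a$, and let
\[
R=\frac{X^d}{\Sigma}\in\cR_d,\qquad\Sigma=\sum_{j=0}^{d-1}X^jY^{d-1-j}.
\]
If $X\le Y$, then $0\le R\le X/d$. If $X\ge Y$, then $0\le R-(X-Y)=Y^d/\Sigma\le Y/d$. Thus $\|R-(u-a)_+\|\le1/d$. The identity
\[
\cliprelu_K(I)=\frac{K\,I_+}{K+(I-K)_+}
\]
then gives error $O(1/d)$ in $\cR_{2d}$ for the clipped function.

Conversely, an $\eps$-approximant $R$ of either activation has $R(a)\le\eps$ and $R(a+3\eps/b)\ge2\eps$ for small $\eps$. The slope \eqref{eq:slope} is at most $d$, so $d\ge c/\eps$.

\paragraph{Softplus.}
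As a function of $u$, $\phi=\log(1+e^I)$ is holomorphic near $[-1,2]$ and positive on it. Bernstein's theorem gives polynomials $P_m$ of degree at most $m$ with $\|\phi-P_m\|_*\le Ce^{-c_1m}$. Take $m=\lfloor c_2d\rfloor$ with $c_2$ small, and apply \eqref{eq:coeff} to the increments $P_v-P_{v-1}$:
\[
|\beta_i^d(P_m)-P_m(i/d)|\le\frac C{\sqrt d}\sum_{v=1}^mv\exp(Cv^2/d-c_1v)\le\frac C{\sqrt d}.
\]
Hence $P_m\in\cP_d$ for large $d$, and its error is at most $Ce^{-cd}$.

Conversely, suppose that $\|P/Q-\phi\|\le\eps\le1$, where $P$ and $Q$ have degree at most $d$ and $\|Q\|=1$. Then $H=Q\phi-P$ satisfies $\|H\|\le\eps$. Continue $H$ along a fixed loop that winds once around $I=i\pi$ and around no other branch point. It returns as $H+2\pi iQ$. On a fixed chain of neighborhoods along the loop, beginning and ending with a neighborhood of $[0,1]$, Bernstein's growth inequality bounds the continuation by $C^d$. Applying the two-constants theorem successively along the chain gives $\|H+2\pi iQ\|\le C^d\eps^c$. Therefore $2\pi\le\eps+C^d\eps^c$, and $d\ge c\log(1/\eps)$.

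\paragraph{Sigmoid.}
The degree-$d$ Taylor polynomial $P$ of $e^I=e^{I_{\min}}e^{bu}$ at $u=0$ has nonnegative coefficients, so $P\in\cP_d$. Then $P/(1+P)\in\cR_d$ approximates the sigmoid within $Cb^{d+1}/(d+1)!$, which gives the upper bound.

For the lower bound we use the theorem of \citet{braess1984}: the best uniform error for $e^z$ on $[-1,1]$ by ratios of polynomials of degree at most $m$ is
\[
\frac{(m!)^2}{4^m\,(2m)!\,(2m+1)!}\,(1+o(1)).
\]
If $R\in\cR_d$ is within $\eps$ of the sigmoid and $\eps$ is small, then $R/(1-R)$ is within $C\eps$ of $e^I$. Fix an integer $j$ with $jb\ge2$. Taking the $j$th power, restricting the interval, and rescaling gives a rational function of degree at most $jd$ within $C\eps$ of $e^z$ on $[-1,1]$. Hence $\log(1/\eps)\le Cd\log(2d)$, so $d\ge c\log(1/\eps)/\log\log(1/\eps)$.
\end{proof}

\end{document}
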